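\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\A}{\mathcal A}
\newcommand{\tA}{\widetilde{\mathcal A}}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\nnz}{\operatorname{nnz}}

\begin{document}

\title{Sparsification of M-Tensor Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strong M-tensor $\A$ of order $m$ and dimension $n$ may have $n^m$ nonzero entries. We show that nearly linearly many of them, suitably reweighted, reproduce every component of the positive solution of $\A x^{m-1}=b$ to relative accuracy $\epsilon$. No symmetry is assumed and no condition number appears. The result covers the $b>0$ for which $x^{[m-1]}$ lies, up to scale, within a factor $K$ of $u^{[m-1]}$, where $u>0$ is fixed and $\A u^{m-1}>0$. A randomized method keeps $(mK\log n)^{O(1)}n\epsilon^{-2}\log(2/\delta)$ entries and is accurate for each such $b$ with probability at least $1-\delta$. With $(mK\log n)^{O(1)}n^2\epsilon^{-2}$ entries it is accurate, with high probability, for all of them at once. For fixed $m\ge3$ and $K\ge 2$ and small $\epsilon$, both sizes are optimal among reweightings up to logarithmic factors, as long as they are below $n^3$. The restriction on $b$ cannot be removed.
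\end{abstract}

\section{Introduction}

Replacing a dense problem by a sparse one with almost the same solutions is a basic tool for linear systems in graph Laplacians. The need for such a tool is greater for tensors, whose size grows exponentially with the order. The obstacle is that a small change of the coefficients may change the solution completely. Consider, for $t>0$, the system
\[
(1+t)x_i^{m-1}-\Big(\frac1n\sum_{j=1}^nx_j\Big)^{m-1}=1,\qquad i=1,\ldots,n .
\]
It has the solution $x_i^{m-1}=1/t$. If its off-diagonal coefficients are multiplied by $1+2t$, it has no positive solution. So closeness of the coefficients alone cannot give a guarantee that is uniform in the conditioning.

This paper gives such a guarantee for the equation
\begin{equation}\label{teq}
\A x^{m-1}=b,\qquad (\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^na_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},
\end{equation}
where $\A$ is a strong M-tensor of order $m\ge2$ and dimension $n$.

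We write $[n]=\{1,\ldots,n\}$, $\one$ for the vector of ones, $\one_i$ for the $i$th unit vector, and $\nnz(\A)$ for the number of nonzero entries. The power $x^{[a]}$, the product $x\circ y$, quotients, roots and logarithms of vectors are taken componentwise. The symbol $\preceq$ is the semidefinite order and $B^+$ is the pseudoinverse. The letter $C$ denotes absolute constants.

\begin{definition}
A tensor is a Z-tensor if its off-diagonal entries are nonpositive. It is a strong M-tensor if it equals $s\mathcal I-\mathcal B$, where $\mathcal I$ is the identity tensor, $\mathcal B$ is nonnegative, and $s$ exceeds the spectral radius of $\mathcal B$.
\end{definition}

A Z-tensor $\A$ is a strong M-tensor if and only if $\A u^{m-1}>0$ for some $u>0$ \cite{DQW}. In that case (\ref{teq}) has exactly one positive solution $x(b)$ for every $b>0$ \cite{DW}.

\begin{definition}
Let $\A$ be a strong M-tensor, and fix $u>0$ with $\A u^{m-1}>0$.
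\begin{itemize}
\item[(i)] A vector $b>0$ is $K$-admissible if $y=(x(b)/u)^{[m-1]}$ satisfies $\max_iy_i\le K\min_iy_i$.
\item[(ii)] A reweighting of $\A$ is a strong M-tensor $\tA$ that vanishes wherever $\A$ does.
\item[(iii)] It is $\epsilon$-accurate at $b$ if the positive solution $\tilde x(b)$ of $\tA x^{m-1}=b$ satisfies
\[
\exp(-\epsilon)\,x(b)^{[m-1]}\le\tilde x(b)^{[m-1]}\le\exp(\epsilon)\,x(b)^{[m-1]} .
\]
\end{itemize}
\end{definition}

If $u=x(b^0)$, then every $b$ with $b^0\le b\le Kb^0$ is $K$-admissible (see Section 2). Thus for any strong M-tensor, one choice of $u$ covers the whole box $[1,K]^n$.

Ding and Wei \cite{DW} solved (\ref{teq}) by Jacobi and Gauss--Seidel iterations. Later methods include homotopy \cite{Han}, tensor splitting \cite{LLV}, a Newton-type method \cite{HLQZ}, and iterations for the extremal solutions when $b\ge0$ \cite{Guo}. Li, Xu and Guan \cite{LXG} applied Newton's method in the variable $y=x^{[m-1]}$, starting from a multiple of a vector $u$ as above, and proved global and quadratic convergence. Their experiments with $b>0$ take at most about three iterations, but reach only $n=48$ when $m=5$. The main remaining cost is the tensor itself, which must be stored and read again in every iteration, for every $b$.

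For symmetric diagonally dominant matrices this cost is removed by spectral sparsification \cite{ST,SS,BSS}. The work closest to ours is that of Cohen et al.\ \cite{CKP}, who sparsified Eulerian directed Laplacians. Ahmadinejad et al.\ \cite{AJSS} built on it to solve systems in M-matrices. These results are for linear problems, and they measure errors in Euclidean norms. Sparsifiers of hypergraphs and of sums of norms \cite{SY,BST,KKTY,JLLS} preserve an energy function, whereas (\ref{teq}) need not be the gradient equation of any energy. Tensors have also been sparsified in the spectral norm \cite{NDT,XY}, which by the example above does not control the solution uniformly. We know of no earlier sparsifier that preserves the solutions of M-tensor equations independently of the conditioning.

Our main result, Theorem \ref{th:main}, constructs a random reweighting with
\[
(mK\log n)^{C}\,n\,\epsilon^{-2}\log(2/\delta)
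\]
nonzero entries that is $\epsilon$-accurate at each $K$-admissible $b$ with probability at least $1-\delta$. The construction does not see $b$. Given $u$, it takes an expected $(m\log n)^C(\nnz(\A)+n^3)$ exact arithmetic operations, which is nearly linear for dense tensors of order $m\ge3$.

The construction uses known ingredients. Eulerian scaling, expander decomposition and the repair of degrees come from \cite{ST,CKP}. Random signs under linear constraints are used in \cite{JSSTZ}, and guarantees for each single query are studied in \cite{ACK}. The new ingredient is an error bound that turns a quadratic form estimate of the residual into a componentwise estimate of the solution of the nonlinear equation.

Section 2 proves this error bound. Section 3 presents the method and the main theorem. Section 4 extends the guarantee to all admissible $b$ simultaneously. Section 5 gives the lower bounds.

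\section{An Error Bound for M-Tensor Equation (\ref{teq}) with $b>0$}

The following assumption is in force in Sections 2--4.

\begin{assumption}\label{ass}
$\A$ is a strong M-tensor, $n\ge3$, $K\ge2$, and $u>0$ is a given vector with $\A u^{m-1}>0$.
\end{assumption}

In this section, $a\lesssim a'$ means $a\le K^Ca'$.

We first bring the equation to a normal form. Following \cite{LXG}, use the variable $y=(x/u)^{[m-1]}$. Call the index $e=(i,i_2,\ldots,i_m)$ of a nonzero off-diagonal entry an \emph{arc} with \emph{tail} $i$, and let $E_i$ be the set of arcs with tail $i$. \emph{In any expression attached to an arc $e$, the letter $i$ denotes its tail.} Put
\[
w_e=-a_{ii_2\ldots i_m}u_{i_2}\cdots u_{i_m},\qquad
\alpha_e=\frac1{m-1}\sum_{l=2}^m\one_{i_l},\qquad
y^{\alpha_e}=\prod_jy_j^{\alpha_{ej}},
\]
and $c=\A u^{m-1}$. Then (\ref{teq}) becomes
\begin{equation}\label{normal}
f_i(y):=c_iy_i+\sum_{e\in E_i}w_e\,(y_i-y^{\alpha_e})=b_i,\qquad i\in[n].
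\end{equation}
The rows in which $y_i$ is smallest and largest show that $\min_jb_j/c_j\le y_i\le\max_jb_j/c_j$ for all $i$. This proves the claim about boxes in the introduction. If the weights $w_e$ are replaced by any nonnegative numbers and $c$ is kept, (\ref{normal}) corresponds to a Z-tensor $\tA$ with $\tA u^{m-1}=\A u^{m-1}$, hence to a reweighting.

The Z-matrix $f'(\one)$ satisfies $f'(\one)\one=c>0$, so it is a nonsingular M-matrix. Therefore $\pi^T=\frac1n\one^Tf'(\one)^{-1}$ is positive. Multiply the $i$th equation by $\pi_i$, and keep the names $f,c,w,b$. All column sums of $f'(\one)$ now equal $1/n$.

For $\varphi\in\R^n$, define
\[
D_e\varphi=\sum_j\alpha_{ej}(\varphi_j-\varphi_i),\qquad
\Gamma_e(\varphi)=\sum_j\alpha_{ej}(\varphi_j-\varphi_i)^2,
\]
\[
\E(\varphi)=\sum_ew_e\Gamma_e(\varphi)+\frac1n\sum_j\varphi_j^2 .
\]
Then
\begin{equation}\label{square}
(D_e\varphi)^2\le\Gamma_e(\varphi),\qquad D_e(\varphi^{[2]})=2\varphi_iD_e\varphi+\Gamma_e(\varphi),
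\end{equation}
and the condition on the column sums reads
\begin{equation}\label{euler}
\sum_ew_eD_e\varphi=\sum_j\Big(c_j-\frac1n\Big)\varphi_j,\qquad\forall\varphi\in\R^n .
\end{equation}
In particular $\sum_jc_j=1$. We say that (\ref{normal}) is in \emph{normal form} if $c>0$, $w\ge0$ and (\ref{euler}) holds. The results of this section apply to every $f$ in normal form.

Let $v$ be the positive solution of $f(v)=b$, where $b>0$. Set
\[
\beta=b/v,\qquad\lambda_e=v^{\alpha_e}/v_i .
\]
Then $\log\lambda_e=D_e\log v$, and the equation says that
\begin{equation}\label{row}
c_i+\sum_{e\in E_i}w_e(1-\lambda_e)=\beta_i .
\end{equation}

\begin{lemma}\label{lm:apriori}
Suppose that $v\in[1,K]^n$. Then
\begin{itemize}
\item[(i)] $\sum_i\beta_i\le1+\log K$;
\item[(ii)] $w_e\alpha_{ej}|v_j-v_i|\lesssim1$ for every arc $e$ and every $j$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Sum (\ref{row}) over $i$, use $1-\lambda_e\le-\log\lambda_e$, and apply (\ref{euler}) to $\log v$.

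(ii) Let $p_i=-\sum_{e\in E_i}w_eD_ev$. The arithmetic--geometric mean inequality gives $p_i\le b_i$. We have $\sum_ib_i\lesssim1$ by (i), and $\sum_ip_i\ge-K$ by (\ref{euler}). Hence $\sum_i|p_i|\lesssim1$. For $t\in[1,K]$, put $\varphi_j=|v_j-t|$ and $\kappa_j=\operatorname{sign}(v_j-t)$. By (\ref{euler}),
\[
\sum_{e,j}w_e\alpha_{ej}\big[\varphi_j-\varphi_i-\kappa_i(v_j-v_i)\big]
=\sum_j\Big(c_j-\frac1n\Big)\varphi_j+\sum_j\kappa_jp_j\lesssim1 .
\]
Every bracket is nonnegative by convexity. For a given pair $(e,j)$, the choice $t=(v_i+v_j)/2$ makes its bracket equal to $|v_j-v_i|$.
\end{proof}

The scaled Jacobian $Q=\operatorname{diag}(v)^{-1}f'(v)\operatorname{diag}(v)$ acts by
\[
(Q\varphi)_i=\beta_i\varphi_i-\sum_{e\in E_i}w_e\lambda_eD_e\varphi .
\]
It is a nonsingular M-matrix, because $Q\one=\beta>0$. For a positive probability vector $\sigma$, let $z^T=\sigma^TQ^{-1}$. Then $z>0$ and
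\begin{equation}\label{green}
\sum_ew_e\lambda_ez_iD_e\varphi=\sum_j(z_j\beta_j-\sigma_j)\varphi_j,\qquad\forall\varphi\in\R^n .
\end{equation}
Taking $\varphi=\one$ gives $\sum_jz_j\beta_j=1$. So the right side of (\ref{green}) is at most $\max\varphi-\min\varphi$.

The next lemma takes the place of a bound on the condition number. Its proof uses $\log z$ as a test vector, in the spirit of Moser's logarithmic estimate \cite{Moser}.

\begin{lemma}\label{lm:green}
Suppose that $v\in[1,K]^n$. For every positive probability vector $\sigma$,
\[
\sum_ew_ez_i\Gamma_e(v)\lesssim1,\qquad
\sum_ew_ez_i(\lambda_e-1)^2\lesssim1,\qquad
\E(\sqrt z\,)\lesssim\log n .
\]
\end{lemma}

\begin{proof}
Multiply (\ref{row}) by $z_i$ and sum. Since $\lambda-1\le\lambda\log\lambda$, (\ref{green}) gives
\begin{equation}\label{zc}
\sum_jz_jc_j\le1+\sum_ew_e\lambda_ez_iD_e\log v\le1+\log K .
\end{equation}

Let $\varphi=1/v\le\one$. The arithmetic--geometric mean inequality gives $\lambda_eD_e\varphi\ge(1-\lambda_e)/v_i$. So $\sum_{e\in E_i}w_e\lambda_eD_e\varphi\ge-c_i$ by (\ref{row}). From (\ref{square}), (\ref{green}) and (\ref{zc}) we obtain
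\[
\sum_ew_e\lambda_ez_i\Gamma_e(\varphi)\le\sum_ew_e\lambda_ez_iD_e(\varphi^{[2]})+2\sum_jz_jc_j\le3+2\log K .
\]
As $\lambda_e\ge1/K$ and $\Gamma_e(v)\le K^4\Gamma_e(\varphi)$, the first estimate follows. The second follows from it, since $(\lambda_e-1)^2\le K^2(D_e\log v)^2\le K^2\Gamma_e(v)$.

For positive $a,a'$ we have $(\sqrt a-\sqrt{a'})^2\le a\log(a/a')-a+a'$. Take $a=\lambda z_i$ and $a'=z_j$. Both $\lambda\log\lambda-\lambda+1$ and $(\sqrt\lambda-1)^2$ are at most $(\lambda-1)^2$. Hence
\begin{align*}
\tfrac12(\sqrt{z_i}-\sqrt{z_j})^2&\le(\sqrt{\lambda z_i}-\sqrt{z_j})^2+z_i(\sqrt\lambda-1)^2\\
&\le\lambda z_i\log(z_i/z_j)+(z_j-z_i)+2z_i(\lambda-1)^2 .
\end{align*}
Put $\lambda=\lambda_e$, multiply by $w_e\alpha_{ej}$ and sum:
\[
\frac12\sum_ew_e\Gamma_e(\sqrt z\,)\le-\sum_ew_e\lambda_ez_iD_e\log z+\sum_ew_eD_ez+2\sum_ew_ez_i(\lambda_e-1)^2 .
\]
Let $X=\frac1n\sum_jz_j$. By (\ref{green}) and Lemma \ref{lm:apriori}(i), the first term on the right is
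\[
\sum_j\sigma_j\log z_j-\sum_j\beta_jz_j\log z_j\le\log(nX)+1+\log K .
\]
By (\ref{euler}) and (\ref{zc}), the second is at most $1+\log K-X$. The third is $\lesssim1$. Since $\log X\le X/2$, we conclude that
\[
\tfrac12\E(\sqrt z\,)=\tfrac12\sum_ew_e\Gamma_e(\sqrt z\,)+\tfrac12X\le\log n+K^C.\qedhere
\]
\end{proof}

We can now prove the error bound. The residual in it may be much larger than $b$, provided that its components cancel.

\begin{theorem}\label{th:error}
There is an absolute constant $C_0$ with the following property. Let $f$ be in normal form, $b>0$ and $y\in[1,K]^n$. Suppose that the residual $r=f(y)-b$ satisfies
\begin{equation}\label{form}
\Big|\sum_jr_js_j^2\Big|\le\eta\,\big(\E(s)+\E(s\circ y)\big),\qquad\forall s\in\R^n,
\end{equation}
where $K^{C_0}\eta\log n\le1/2$. Then the positive solution $v$ of $f(v)=b$ satisfies
\[
\|\log y-\log v\|_\infty\le K^{C_0}\eta\log n .
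\]
\end{theorem}

\begin{proof}
Assume first that $v\in[1/2,2K]^n$. By homogeneity, Lemma \ref{lm:green} applies with $2v$, $2b$ and $4K$. This scaling does not change $Q$, so the three estimates of the lemma hold for $v$.

Let $\rho=y/v$. By (\ref{row}),
\[
\frac{r_i}{y_i}=\beta_i\Big(1-\frac1{\rho_i}\Big)+\sum_{e\in E_i}w_e\lambda_e\Big(1-\frac{\rho^{\alpha_e}}{\rho_i}\Big).
\]
The inequality $1-t\le-\log t$ gives $r/y\le Q\log\rho$. Multiplying the identity by $\rho_i$ and using $\rho^{\alpha_e}\le\alpha_e^T\rho$ gives $r/v\ge Q(\rho-\one)$. Therefore
\begin{equation}\label{sandwich}
\sum_jz_jr_j/y_j\le\sigma^T\log\rho\le\sigma^T(\rho-\one)\le\sum_jz_jr_j/v_j .
\end{equation}

Put $T=\sum_ew_ez_i\Gamma_e(y)$. Let $\psi$ be one of $y$, $1/y$, $1/v$, and let $s=\sqrt{z\circ\psi}$. Both $s$ and $s\circ y$ have the form $\sqrt z\circ\varphi$, with $\|\varphi\|_\infty\lesssim1$ and $\Gamma_e(\varphi)\lesssim\Gamma_e(y)+\Gamma_e(v)$. The identity
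\[
\sqrt{z_j}\,\varphi_j-\sqrt{z_i}\,\varphi_i=\varphi_j(\sqrt{z_j}-\sqrt{z_i})+\sqrt{z_i}\,(\varphi_j-\varphi_i)
\]
and Lemma \ref{lm:green} give $\E(\sqrt z\circ\varphi)\lesssim\log n+T$. By (\ref{form}),
\begin{equation}\label{test}
\Big|\sum_jz_j\psi_jr_j\Big|\lesssim\eta(\log n+T),\qquad\psi\in\{y,\,1/y,\,1/v\}.
\end{equation}

Next we bound $T$. The arithmetic--geometric mean inequality gives $\sum_{e\in E_i}w_eD_ey\ge-b_i-r_i$. So by (\ref{square}),
\[
T\le\sum_ew_e\lambda_ez_iD_e(y^{[2]})+\sum_ew_e(1-\lambda_e)z_iD_e(y^{[2]})+2\sum_jz_jy_jb_j+2\sum_jz_jy_jr_j .
\]
The first sum is at most $K^2$ by (\ref{green}). The second is $\lesssim\sqrt T$ by the Cauchy--Schwarz inequality and Lemma \ref{lm:green}. The third is $\lesssim1$, because $\sum_jz_j\beta_j=1$. The last is covered by (\ref{test}). Thus
\[
T\lesssim1+\sqrt T+\eta(\log n+T).
\]
For $C_0$ large enough, the assumption on $\eta$ forces $T\lesssim1$. Now (\ref{sandwich}) and (\ref{test}) give $|\sigma^T\log\rho|\le K^{C_0}\eta\log n$. Letting $\sigma$ tend to each unit vector proves the assertion in this case.

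It remains to remove the assumption on $v$. For $t\in[0,1]$, let $v(t)$ be the positive solution of
\[
tf(v)+\frac{1-t}n\,v=tb+\frac{1-t}n\,y .
\]
This equation is in normal form. Its residual at $y$ is $tr$ and its energy is at least $t\E$, so (\ref{form}) holds for it with the same $\eta$. The positive solution is unique and the Jacobian there is nonsingular. By the implicit function theorem, $v(t)$ is continuous, and $v(0)=y$. Whenever $\|\log y-\log v(t)\|_\infty\le\log2$, the first part of the proof bounds this norm by $K^{C_0}\eta\log n\le1/2<\log2$. Hence the bound holds for all $t$, including $t=1$.
\end{proof}

\section{A Sparsification Method}

The method removes arcs in rounds. Each round preserves $c$ and the normal form. We will show that the solution before a round satisfies (\ref{form}) for the equation after the round. From now on, $a\lesssim a'$ means $a\le(mK\log n)^Ca'$.

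Besides Hoeffding's inequality, we use two known results.

\medskip\noindent
\emph{Expander decomposition} \cite{SW}. Given an undirected multigraph with $k$ edges and $\Phi\in(0,1)$, a randomized algorithm finds with high probability, in time $\Phi^{-1}k\log^{O(1)}k$, a partition of the vertices such that every part induces a graph of conductance at least $\Phi$, and $O(\Phi k\log^3k)$ edges join different parts. By Cheeger's inequality, each part then satisfies
\begin{equation}\label{cheeger}
\sum_{\text{edges }\{j,l\}}(\varphi_j-\varphi_l)^2\ge\frac{\Phi^2}2\sum_jd_j(\varphi_j-\bar\varphi)^2 .
\end{equation}
Here the edges and the degrees $d_j$ are those of the induced graph, and $\bar\varphi$ is the mean with weights $d_j$.

\medskip\noindent
\emph{Matrix Chernoff bound} \cite{Tropp}. Let $X_e$ be independent positive semidefinite $d\times d$ matrices with $\|X_e\|\le\varrho$ and $\|\sum_e\mathbb EX_e\|\le\mu$. Then $\|\sum_eX_e\|\le2\mu$ with probability at least $1-d\exp(-\mu/(3\varrho))$.

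\medskip
Let $M\le n^m$ be the current number of arcs, and put
\[
W=n^{4m},\qquad S=\lceil2\log_2W\rceil,\qquad d_0=\frac M{4nS}.
\]
Divide the arcs into $S+2$ \emph{classes}. The light class consists of the arcs with $w_e\le1/W$, and the heavy class of those with $w_e>W$. The other arcs form $S$ middle classes, in each of which the weights differ by a factor of at most $2$.

\begin{lemma}\label{lm:groups}
There are disjoint sets of arcs, called groups, that contain at least $M/2$ arcs in total and have the following properties. The light class and the heavy class are groups. Every other group $H$ lies in a middle class. It comes with a set $V_H\subset[n]$ containing all indices of its arcs, numbers $w_H$ and $d_{H,j}$, and a linear functional $\varphi\mapsto\bar\varphi_H$, such that
\begin{itemize}
\item[(i)] $w_H\le w_e\le2w_H$ for $e\in H$, and groups of the same class have disjoint sets $V_H$;
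\item[(ii)] for $j\in V_H$, we have $d_{H,j}\ge d_0$, and $j$ occurs in at most $d_{H,j}$ arcs of $H$;
\item[(iii)] $\sum_Hw_H\sum_{j\in V_H}d_{H,j}(\varphi_j-\bar\varphi_H)^2\lesssim\E(\varphi)$ for all $\varphi\in\R^n$.
\end{itemize}
The groups can be found with an expected $(m\log n)^C(M+n^3)$ operations.
\end{lemma}

\begin{proof}
For each middle class, form the multigraph on $[n]$ that has one edge $\{i,i_l\}$ for every arc $(i,i_2,\ldots,i_m)$ of the class and every $l$ with $i_l\ne i$. Decompose it with $\Phi=(m\log n)^{-C}$, so that at most a fraction $1/(4m)$ of its edges is cut. The number of cut edges can be counted, and (\ref{cheeger}) can be checked by symmetric elimination in $O(n^3)$ operations. We repeat the decomposition until both tests are passed.

In each part, let $V_H$ consist of the vertices whose induced degree $d_{H,j}$ is at least $d_0$. Let $H$ consist of the arcs of the class with all indices in $V_H$, and discard $H$ if it is empty. Let $\bar\varphi_H$ be the weighted mean over the part, and let $w_H$ be the least weight in the class.

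An arc is off-diagonal, so it supplies an edge at each of its indices. This gives (ii). An arc is left out of the groups only if one of its edges is cut, or if it lies inside a part and contains a vertex of degree less than $d_0$. So at most $M/4+Snd_0=M/2$ arcs are left out. Property (i) holds by construction. Property (iii) follows by summing (\ref{cheeger}), because $\Gamma_e(\varphi)=\frac1{m-1}\sum_l(\varphi_{i_l}-\varphi_i)^2$.
\end{proof}

Take one copy of $\R^n$ for each class. For a grouped arc $e$, let $h_e\in\R^{n(S+2)}$ be the vector $w_e(\alpha_e-\one_i)$, placed in the copy that belongs to its class. By Lemma \ref{lm:groups}(i), the equation $\sum_e\chi_eh_e=0$ is equivalent to
\begin{equation}\label{balance}
\sum_{e\in H}\chi_ew_eD_e\varphi=0\qquad\text{for every group $H$ and every $\varphi\in\R^n$.}
\end{equation}
Let $G=\sum_eh_eh_e^T$. Let $U$ and $U_e$ be the matrices of the quadratic forms $\E$ and $w_e\Gamma_e$. Define the \emph{score} of a grouped arc as
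\[
\operatorname{tr}(U^{-1}U_e)+h_e^TG^+h_e .
\]
The scores sum to at most $n(S+3)$.

\begin{algorithm}\label{algo} {\bf (Sparsification)}
\begin{itemize}
\item[] {\bf Initial.} Choose a target size $N$. Bring the equation to normal form, and let $\gamma=1/(200\,m\log n)$.
\item[] {\bf Step 1.} If the number $M$ of arcs is at most $N$, undo the scalings and return the tensor $\tA$ defined by the current weights.
\item[] {\bf Step 2.} Form the groups of Lemma \ref{lm:groups}. Call a grouped arc a candidate if its score is at most $4n(S+3)/M$.
\item[] {\bf Step 3.} Put each candidate into a set $R$, independently with probability $\gamma$. Repeat the draw until
\[
|R|\ge\gamma M/8,\qquad\sum_{e\in R}U_e\preceq2\gamma U,\qquad\sum_{e\in R}h_eh_e^T\preceq2\gamma G .
\]
Let $F$ be the set of the other grouped arcs. Let $B_R$ and $B_F$ have the columns $h_e$ with $e\in R$ and $e\in F$, respectively.
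\item[] {\bf Step 4.} Draw $\chi_R$ uniformly from $\{-1,1\}^R$, and let $\chi_F=-B_F^+B_R\chi_R$. Repeat the draw until $\|\chi_F\|_\infty\le1/2$ and at least half of the signs are $-1$. Let $\chi_e=0$ for ungrouped arcs.
\item[] {\bf Step 5.} Replace each $w_e$ by $(1+\chi_e)w_e$, delete the arcs of weight zero, and return to Step 1.
\end{itemize}
\end{algorithm}

We write $\tilde f$ and $\widetilde\E$ for the map and the energy after a round.

\begin{lemma}\label{lm:round}
Suppose that $N\ge n(m\log n)^C$, with $C$ large enough. Then each round takes an expected $(m\log n)^{O(1)}(M+n^3)$ operations, and the following statements hold.
\begin{itemize}
\item[(i)] At least $\gamma M/16$ arcs are deleted.
\item[(ii)] Equation (\ref{balance}) holds, $\tilde f$ is in normal form, and $\widetilde\E\ge\E/4$.
\item[(iii)] Given everything before Step 4, each fixed vector $a$ satisfies
\[
\Pr\big(|a^T\chi|>\tau\|a\|_2\big)\le8\exp(-\tau^2/4),\qquad\forall\tau>0 .
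\]
\end{itemize}
\end{lemma}

\begin{proof}
At most $M/4$ scores exceed $4n(S+3)/M$, so there are at least $M/4$ candidates. Apply the matrix Chernoff bound to the sampled matrices $U^{-1/2}U_eU^{-1/2}$, and to the sampled matrices $(G^+)^{1/2}h_eh_e^T(G^+)^{1/2}$, with $\mu=\gamma$ and $\varrho=4n(S+3)/M$. Apply the scalar Chernoff bound to $|R|$. Since $M>N$, a draw in Step 3 succeeds with probability at least $1/2$.

After Step 3 we have $B_FB_F^T\succeq(1-2\gamma)G$, and so $B_RB_R^T\preceq4\gamma B_FB_F^T$. Hence the matrix $L=-B_F^+B_R$ satisfies
\[
B_FL=-B_R,\qquad\|L\|_2^2\le4\gamma .
\]
The first relation gives (\ref{balance}), and therefore (\ref{euler}) is preserved. By the second relation and Hoeffding's inequality, a given component of $\chi_F$ exceeds $1/2$ in absolute value with probability at most $2\exp(-1/(32\gamma))\le2n^{-6m}$. At least half of the signs are $-1$ with probability at least $1/2$. So a draw in Step 4 succeeds with probability at least $1/4$.

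Statement (i) now follows from $|R|\ge\gamma M/8$. All weights stay nonnegative, and every arc outside $R$ keeps at least half of its weight. Thus $\widetilde\E\ge\frac12(1-2\gamma)\E\ge\E/4$, which completes (ii).

For (iii), write $a^T\chi=(a_R+L^Ta_F)^T\chi_R$, where $\|a_R+L^Ta_F\|_2^2\le2\|a\|_2^2$. Hoeffding's inequality gives the bound $2\exp(-\tau^2/4)$ for one draw. Conditioning on success multiplies it by at most $4$.

Finally, $G$ and $B_FB_F^T$ are block diagonal with $S+2$ blocks of size $n$, and $B_F^+=B_F^T(B_FB_F^T)^+$. The pseudoinverses and the semidefinite tests cost $O(Sn^3)$ operations. Assembling the matrices and evaluating the scores cost $O(m^2)$ operations per arc.
\end{proof}

The next lemma verifies the hypothesis of Theorem \ref{th:error}. The estimate has to hold for all $s$ at once, because the vectors $s$ used in that theorem depend on the random weights.

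\begin{lemma}\label{lm:residual}
Let $N$ be as in Lemma \ref{lm:round}, and let $\tau\ge1$. Suppose that $y\in[1,K]^n$ is fixed before a round and satisfies $f(y)=b>0$. Then, with probability at least $1-16nS\exp(-\tau^2/4)$, the vector $r=\tilde f(y)-b$ satisfies
\[
\Big|\sum_jr_js_j^2\Big|\lesssim\tau\sqrt{n/M}\,\big(\widetilde\E(s)+\widetilde\E(s\circ y)\big),\qquad\forall s\in\R^n .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lm:round}(ii), it suffices to prove the bound with $\E$ in place of $\widetilde\E$. Put
\[
\theta_e=y_i-y^{\alpha_e},\qquad g_e=\theta_e+D_ey=\alpha_e^Ty-y^{\alpha_e}.
\]
With $\ell=\log y$, Taylor's formula gives $\alpha_e^Ty\le y_i(1+D_e\ell+\frac K2\Gamma_e(\ell))$ and $y^{\alpha_e}\ge y_i(1+D_e\ell)$. Hence
\begin{equation}\label{gap}
0\le g_e\lesssim\Gamma_e(y),\qquad\theta_e^2\lesssim\Gamma_e(y).
\end{equation}
We have $\sum_jr_js_j^2=\sum_e\chi_ew_e\theta_es_i^2$, with $|\chi_e|\le1$. We estimate the three kinds of groups in turn.

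\medskip\noindent
\emph{Middle groups.} Define
\[
X_{H,j}=\sum_{e\in H\cap E_j}\chi_ew_e\theta_e\quad(j\in V_H),\qquad Y_H=\sum_{e\in H}\chi_ew_eg_e .
\]
These are at most $2nS$ linear forms in $\chi$. By Lemma \ref{lm:round}(iii), with the stated probability they all satisfy
\begin{equation}\label{event}
X_{H,j}^2\le\tau^2\sum_{e\in H\cap E_j}w_e^2\theta_e^2,\qquad Y_H^2\le\tau^2\sum_{e\in H}w_e^2g_e^2 .
\end{equation}
The rest of the proof is deterministic.

Fix $s$ and $H$. Let $t=s\circ y$, $\bar s=\bar s_H$, $\bar t=\bar t_H$, and
\[
P_j=(s_j-\bar s)^2+(t_j-\bar t\,)^2,\qquad Z_H=w_H\sum_{j\in V_H}d_{H,j}P_j .
\]
For $i,j\in V_H$, we have
\[
\bar s\,(y_i-y_j)=(t_i-t_j)-(s_i-\bar s)y_i+(s_j-\bar s)y_j .
\]
Together with $|s_i|\le|\bar s|+|s_i-\bar s|$, this gives $(|s_i|+|\bar s|)^2(y_i-y_j)^2\lesssim P_i+P_j$. Put $\omega_e=w_e(|s_i|+|\bar s|)^2\Gamma_e(y)$. Lemma \ref{lm:groups}(i) and (ii) yield
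\begin{equation}\label{local}
\sum_{e\in H}\omega_e\lesssim Z_H,\qquad
\max_{e\in H}\omega_e\lesssim\frac{Z_H}{d_0},\qquad
w_H\sum_{j\in V_H}(s_j-\bar s)^2\le\frac{Z_H}{d_0}.
\end{equation}

By (\ref{balance}), $\sum_jX_{H,j}=Y_H$. Therefore
\[
\sum_{e\in H}\chi_ew_e\theta_es_i^2=\sum_{j\in V_H}(s_j-\bar s)(s_j+\bar s)X_{H,j}+\bar s^{\,2}\,Y_H .
\]
By the Cauchy--Schwarz inequality and (\ref{gap})--(\ref{local}), the absolute value of the right side is
\[
\lesssim\tau\Big(w_H\sum_{j\in V_H}(s_j-\bar s)^2\Big)^{1/2}\Big(\sum_{e\in H}\omega_e\Big)^{1/2}+\tau\Big(\sum_{e\in H}\omega_e^2\Big)^{1/2}\lesssim\frac{\tau Z_H}{\sqrt{d_0}} .
\]
Lemma \ref{lm:groups}(iii) gives $\sum_HZ_H\lesssim\E(s)+\E(s\circ y)$, and $1/d_0\lesssim n/M$. So the middle groups obey the required bound.

\medskip\noindent
\emph{The light group.} Since $s_j^2\le n\E(s)$ for all $j$, its contribution is $\lesssim Mn\E(s)/W$ in absolute value.

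\medskip\noindent
\emph{The heavy group.} Join the tail of each heavy arc to its other indices. Equation (\ref{balance}) holds separately on each connected component of this graph. Fix a vertex $o$ in a component. The contribution of the component is then
\[
\sum_e\chi_ew_e\theta_e(s_i^2-s_o^2)+s_o^2\sum_e\chi_ew_eg_e .
\]
A nonzero $\alpha_{ej}$ is at least $1/m$. So Lemma \ref{lm:apriori}(ii) gives $w_e^2\Gamma_e(y)\lesssim1$, and (\ref{gap}) gives $w_e|\theta_e|\lesssim1$ and $w_eg_e\lesssim1/W$. Summing along a simple path from $i$ to $o$ gives $(s_i-s_o)^2\le mn\E(s)/W$. Also $(s_i+s_o)^2\le4n\E(s)$. Thus the heavy group contributes $\lesssim Mn\E(s)/\sqrt W$ in absolute value.

\medskip
Since $W\ge M^3n^2$, the last two contributions are both $\lesssim\E(s)/\sqrt M$. This proves the lemma.
\end{proof}

We arrive at the main theorem.

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} hold, and let $\epsilon,\delta\in(0,1/2]$. Run Algorithm \ref{algo} with
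\[
N=(mK\log n)^{C_1}\,n\,\epsilon^{-2}\log(2/\delta),
\]
where $C_1$ is a sufficiently large absolute constant. After an expected $(m\log n)^C(\nnz(\A)+n^3)$ arithmetic operations, it returns a reweighting $\tA$ with $\nnz(\tA)\le N+n$ and $\tA u^{m-1}=\A u^{m-1}$. For each $K$-admissible $b$,
\[
\Pr\big(\tA\text{ is $\epsilon$-accurate at }b\big)\ge1-\delta .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lm:round}(i), there are at most $J=\lceil16\gamma^{-1}m\log n\rceil=O(m^2\log^2n)$ rounds. The normal form requires one linear solve. This gives the operation count. The bound on $\nnz(\tA)$ follows from Step 1, and $\tA u^{m-1}=\A u^{m-1}$ holds because $c$ never changes.

Fix a $K$-admissible $b$, and let $y^{(k)}$ be the solution after $k$ rounds. By homogeneity we may scale $b$ so that $y^{(0)}\in[2,2K]^n$. Let
\[
\tau^2=4\log(16nSJ/\delta)\lesssim\log(2/\delta).
\]
The vector $y^{(k)}$ is determined before round $k+1$ starts. Suppose that it lies in $[1,4K]^n$. Apply Lemma \ref{lm:residual}, and then apply Theorem \ref{th:error} to the new equation, both with $4K$ in place of $K$. With conditional probability at least $1-\delta/J$, we obtain
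\[
\|\log y^{(k+1)}-\log y^{(k)}\|_\infty\le(mK\log n)^C\,\tau\sqrt{n/N}\le\epsilon/J .
\]
The last inequality holds for $C_1$ large enough, and it also verifies the smallness condition of Theorem \ref{th:error}.

As long as these events occur, the total change of $\log y$ is at most $\epsilon<\log2$, so the solutions remain in $[1,4K]^n$. A union bound over the rounds shows that, with probability at least $1-\delta$, the final solution $\tilde y$ satisfies $\|\log\tilde y-\log y^{(0)}\|_\infty\le\epsilon$.
\end{proof}

\noindent{\bf Remark}
\begin{itemize}
\item For $\tA$, one evaluation of $f$ and $f'$ costs $O(m(N+n))$ operations, and the Jacobian has $O(mN+n)$ nonzero entries. So the Newton systems of \cite{LXG} become sparse and can be formed in time nearly linear in $n$.
\item The construction reads all of $\A$. The gain lies in storage and in solving for many vectors $b$. We have not optimized $C_1$, and we make no claim about practical performance.
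\item The tensor $\tA$ need not be symmetric or semi-symmetric, even if $\A$ is.
\end{itemize}

For matrices the parameter $K$ disappears if the error is measured in the maximum norm.

\begin{corollary}
Let $A$ be an $n\times n$ M-matrix with $A\one>0$, not necessarily symmetric. Let $n\ge3$ and $\epsilon,\delta\in(0,1/2]$. There is a random reweighting $\tilde A$ with $O(n\epsilon^{-2}\log^Cn\,\log(2/\delta))$ nonzero entries such that, for each $b\ge0$, with probability at least $1-\delta$,
\[
\|\tilde A^{-1}b-A^{-1}b\|_\infty\le\epsilon\|A^{-1}b\|_\infty .
\]
\end{corollary}

\begin{proof}
Take $u=\one$. For $b\ne0$, let $t=\|A^{-1}b\|_\infty$. The vector $b+tA\one$ has the solution $A^{-1}b+t\one\in[t,2t]^n$, so it is $2$-admissible. Apply Theorem \ref{th:main} with $\epsilon/4$, and use $\tilde A\one=A\one$.
\end{proof}

\section{An Extension}

Theorem \ref{th:main} requires $b$ to be chosen independently of $\tA$. In this section we remove that requirement, at the price of a factor of about $n$ in the size. The exponent of $n$ is then $2$ for every order $m$.

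\begin{theorem}\label{th:all}
Let Assumption \ref{ass} hold, and let $\epsilon\in(0,1/2]$. Run Algorithm \ref{algo} with $N=(mK\log n)^{C_2}n^2\epsilon^{-2}$, where $C_2$ is a sufficiently large absolute constant. With probability at least $1-2^{-n}$, the output is $\epsilon$-accurate at all $K$-admissible $b$ simultaneously.
\end{theorem}

\begin{proof}
If $\epsilon<n^{-m}$, the algorithm returns $\A$. So assume $\epsilon\ge n^{-m}$.

We work in normal form, and write $y(b)$ and $\tilde y(b)$ for the solutions of the original and the final equation. By homogeneity, it suffices to treat the set $\Omega$ of all $b>0$ with $y(b)\in[2,2K]^n$. Lemma \ref{lm:apriori}(i) shows that $\Omega\subset(0,\,2K(1+\log2K)]^n$. Cover this box by cubes of side
\[
\vartheta=\frac{\epsilon}{3(4K)^{C_0}\,n\log n},
\]
and choose one point of $\Omega$ in each cube that meets $\Omega$. The number $\nu$ of chosen points satisfies $\log\nu\lesssim n$. Apply Theorem \ref{th:main} with accuracy $\epsilon/3$ and a value $\delta\le2^{-n}/\nu$. With probability at least $1-2^{-n}$, the output is $(\epsilon/3)$-accurate at all chosen points.

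Now let $b\in\Omega$, and let $b'$ be the chosen point of its cube. Both $y(b')$ and $\tilde y(b')$ lie in $[1,4K]^n$. In their respective equations with constant term $b$, both have the residual $b'-b$. Every energy is at least $\|s\|_2^2/n$, so this residual satisfies (\ref{form}) with $\eta=n\vartheta$. Theorem \ref{th:error} gives
\[
\|\log y(b)-\log y(b')\|_\infty\le\epsilon/3,\qquad\|\log\tilde y(b)-\log\tilde y(b')\|_\infty\le\epsilon/3 .
\]
The triangle inequality completes the proof.
\end{proof}

\section{Lower Bounds}

This section shows that, among reweightings, the powers of $n$ and $\epsilon$ in Theorems \ref{th:main} and \ref{th:all} cannot be improved. It also shows that some restriction on $b$ is necessary.

\begin{theorem}\label{th:lower}
For every $m\ge3$ there is $\kappa_m>0$ such that, for all $n\ge m$ and $0<\epsilon\le\kappa_m$, each of the following statements holds for some strong M-tensor $\A$ with $u=\one$.
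\begin{itemize}
\item[(i)] If a random reweighting with at most $N$ nonzero entries is $\epsilon$-accurate at each $2$-admissible $b$ with probability at least $0.999$, then $N\ge\kappa_m\min\{n\epsilon^{-2},n^3\}$.
\item[(ii)] If a reweighting with $N$ nonzero entries is $\epsilon$-accurate at all $2$-admissible $b$, then $N\ge\kappa_m\min\{n^2\epsilon^{-2},n^3\}$.
\item[(iii)] Let $K\ge(15n^{m-1})^{m-1}$. If a random reweighting with at most $N$ nonzero entries is $\epsilon$-accurate at each $K$-admissible $b$ with probability at least $0.999$, then $N\ge\kappa_mn^m$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i) and (ii), let $I,J,J'\subset[n]$ be disjoint sets of size $q=\lfloor n/3\rfloor$. Consider the equation
\[
x_i^{m-1}-\frac1{2q^2}\sum_{j\in J,\ l\in J'}x_jx_l^{m-2}=b_i\quad(i\in I),\qquad x_i^{m-1}=b_i\quad(i\notin I).
\]
For sign vectors $\xi\in\{\pm1\}^J$ and $\zeta\in\{\pm1\}^{J'}$, let $b$ equal $(3+\xi_j)/2$ on $J$, $(3+\zeta_l)/2$ on $J'$, $1/2$ on $I$, and $1$ elsewhere. Then $x(b)^{[m-1]}\in[1,2]^n$, so $b$ is $2$-admissible.

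Fix a reweighting with at most $N$ nonzero entries. Some row $i\in I$ has $k\le N/q$ nonzero off-diagonal entries. For the vectors $b$ above,
\[
\tilde x_i(b)^{m-1}=p_0+\sum_{j,l}p_{jl}\,b_j^{1/(m-1)}b_l^{(m-2)/(m-1)},
\]
where $p_0$ is a constant and $P=(p_{jl})$ is a nonnegative matrix with $k$ nonzero entries. The exact value has the same form, with $p_{jl}=1/(2q^2)$. Put $B=P-\one\one^T/(2q^2)$.

The two powers are affine functions of $\xi_j$ and $\zeta_l$, with positive slopes that depend only on $m$. Suppose that the reweighting is $\epsilon$-accurate at the four vectors given by $(\pm\xi,\pm\zeta)$. Taking the alternating sum of the four errors gives
\begin{equation}\label{bilinear}
|\xi^TB\zeta|\le C_m\epsilon ,
\end{equation}
where $C_m$ depends only on $m$. We choose $\kappa_m\le1/(16C_m)$.

(i) For each pair $(\xi,\zeta)$, inequality (\ref{bilinear}) fails with probability at most $0.004$. By Markov's inequality, some realization satisfies it both for $\xi=\zeta=\one$ and for more than $15/16$ of all pairs. For this realization the entries of $P$ sum to at least $1/4$, so $\|P\|_F\ge1/(4\sqrt k)$.

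For uniform signs, $\xi^TB\zeta$ has second moment $\|B\|_F^2$ and fourth moment at most $9\|B\|_F^4$. By the Paley--Zygmund inequality, $|\xi^TB\zeta|\ge\|B\|_F/2$ for at least $1/16$ of the pairs. Hence
\[
\frac1{4\sqrt k}-\frac1{2q}\le\|B\|_F\le2C_m\epsilon .
\]
Since $N\ge qk$, statement (i) follows.

(ii) Now (\ref{bilinear}) holds for all pairs. Taking $\zeta=\one$ gives $\|B\one\|_1\le1/16$. So at most $q/4$ rows of $P$ have a sum below $1/(4q)$. Also, at most $q/4$ rows have more than $4k/q$ nonzero entries. For each of the remaining rows, the corresponding row $B_j$ of $B$ satisfies
\[
\|B_j\|_2\ge\frac1{8\sqrt{qk}}-\frac1{2q^{3/2}} .
\]
By Khintchine's inequality,
\[
C_m\epsilon\ge\mathbb E_\zeta\|B\zeta\|_1\ge\frac1{\sqrt3}\sum_j\|B_j\|_2\ge\frac1{\sqrt3}\Big(\frac1{16}\sqrt{\frac qk}-\frac1{4\sqrt q}\Big).
\]
Since $N\ge qk$, statement (ii) follows.

(iii) Let $I,J_2,\ldots,J_m$ be disjoint sets of size $q=\lfloor n/m\rfloor$. Consider the equation
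\[
x_i^{m-1}-\frac1{2q^{m-1}}\sum_{j_2\in J_2,\ldots,j_m\in J_m}x_{j_2}\cdots x_{j_m}=b_i\quad(i\in I),\qquad x_i^{m-1}=b_i\quad(i\notin I).
\]
Let $b^0=\A\one^{m-1}$. For $t\in J_2\times\cdots\times J_m$, obtain $b^t$ from $b^0$ by changing the $m-1$ components indexed by $t$ from $1$ to $K$. Then $b^t$ is $K$-admissible, and $x_i(b^t)^{m-1}\ge K/(2q^{m-1})$ for $i\in I$.

If the entry $(i,t)$ of a reweighting is zero, then
\[
\tilde x_i(b^t)^{m-1}\le K^{(m-2)/(m-1)}\,\tilde x_i(b^0)^{m-1}.
\]
Accuracy at both $b^0$ and $b^t$, with $\epsilon\le1$, would then give $K^{1/(m-1)}\le2\exp(2)\,q^{m-1}<15n^{m-1}$. This contradicts the choice of $K$. So each of the $q^m$ entries $(i,t)$ is nonzero with probability at least $0.998$, and $N\ge0.998\,q^m$.
\end{proof}

In statement (iii), $K$ can be taken polynomial in $n$ for fixed $m$. So the polynomial dependence on $K$ in Theorems \ref{th:main} and \ref{th:all} cannot be replaced by a polylogarithmic one. We do not determine the best exponent of $K$.

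\end{document}
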